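\documentclass[reqno]{amsart}
\usepackage{amssymb,enumerate}

\newcommand*{\abs}[1]{\left|#1\right|}
\newcommand*{\set}[1]{\left\{#1\right\}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\P}{\mathbf P}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\TV}{d_{\mathrm{TV}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\allowdisplaybreaks[1]

\begin{document}
\title[Minimax rate and exceptional horizons]{Minimax rate and exceptional horizons for drift estimation in the non-ergodic multifractional Ornstein--Uhlenbeck model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the estimation of the drift $\theta$ of the Ornstein--Uhlenbeck process driven by harmonizable multifractional Brownian motion and observed continuously on $[0,T]$. The drift lies in a compact interval of $(0,\infty)$, and the Hurst function is H\"older continuous with values in $[h_1,h_2]$, where $0<h_1<h_2<1$. In the worst case over Hurst functions, the optimal error in probability has the exact order $T^{h_2}e^{-\theta T}$. The least squares estimator attains this order, and the lower bound holds even if the Hurst function is known and infinitely differentiable. For a fixed known Hurst function the polynomial loss is confined to rare horizons: those $T\in[1,N]$ at which the optimal error exceeds $\lambda e^{-\theta T}$ are covered by $CN\lambda^{-1/h_2}$ unit intervals. For $\lambda=N^a$, $0<a<h_2$, we construct Hurst functions that attain this count up to a factor of order $\log^3N$.
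\end{abstract}

\maketitle

\section{Introduction}
This paper has two aims. Both concern the drift $\theta>0$ in the equation $dX_t=\theta X_t\,dt+dY_t$, where $Y$ is a harmonizable multifractional Brownian motion (mBm) whose Hurst function $H$ is H\"older continuous with values in $[h_1,h_2]$, $0<h_1<h_2<1$. The first aim is to find the best rate of estimation from $\set{X_t,\,t\le T}$ that is valid for all such $H$. The second is to find out, for a given $H$, at how many horizons $T$ the estimation can be harder than for fractional Brownian motion (fBm).

For fBm, the maximum likelihood estimator was constructed in \cite{KLB}. In the non-ergodic case the least squares estimator has an error of order $e^{-\theta T}$ and a Cauchy limit law. This was proved in \cite{BESO} for Hurst indices above $1/2$, and in \cite{EMESO} for all indices and for other Gaussian noises; see also \cite{Lu}. The limit theorem of \cite{EMESO} requires the variance of $e^{-\theta T}\int_0^Te^{\theta t}dY_t$ to have a finite limit, which can fail for mBm. The multifractional model was treated by Dozzi, Kozachenko, Mishura and Ralchenko \cite{DKMR}. They showed that $Y_t=O(t^{h_2+\delta})$ a.\,s.\ for each $\delta>0$. From this and a similar bound for the increments they derived the strong consistency of the least squares estimator, provided that $h_1$ and the H\"older order of $H$ exceed $1/2$. Their proof bounds the error by $O(T^{h_2+1+\delta}e^{-\theta T})$. Growth bounds are also used in the recent paper \cite{MRY} to prove consistency in a model with singular drift. We know of no published lower bound for the multifractional Ornstein--Uhlenbeck model.

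The trajectories of fBm also grow polynomially, and this growth leaves no trace in the rate. One could therefore suspect that the power of $T$ in \cite{DKMR} comes from the proof or from the choice of the estimator. We show that the factor $T^{h_2}$ cannot be removed. Let $\theta$ range over a compact interval $\Theta\subset(0,\infty)$, and let errors be measured in probability, uniformly on $\Theta$. We prove the following.
\begin{enumerate}[1)]
\item The worst-case optimal error has the exact order $T^{h_2}e^{-\theta T}$. There is a single $C^\infty$ Hurst function for which no estimator does better along a sequence of horizons, even if $H$ is known (Theorem~\ref{th:minimax}).
\item For every known $H$, an explicit estimator has error at most $\lambda e^{-\theta T}$ at all large horizons $T\le N$ outside $CN\lambda^{-1/h_2}$ unit intervals (Theorem~\ref{th:rare}). The least squares estimator does not have this property.
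\item For $\lambda=N^a$, $0<a<h_2$, this count is sharp up to a factor of order $\log^3N$ (Theorem~\ref{th:sharp}).
\item For $0<a<h_2/(1+h_2)$, one smooth Hurst function forces a loss greater than $T^a$ near every point of $\Theta$, along horizons that depend on the point (Theorem~\ref{th:every}).
\end{enumerate}
No relation between $h_1$ and $1/2$ is needed. If $h_1>1/2$, all our examples satisfy the assumptions of \cite{DKMR}.

The idea behind these results is simple. Near a large time $T$, the value $Y_t$ is close to $T^{H_t}$ times a random analytic function of $H_t$. If $H$ increases with slope about $\theta/\log T$, the noise imitates the signal $e^{\theta t}$. However, an analytic function that has been observed can be predicted, so the imitation cannot be repeated soon.

Several tools are borrowed. The quantity bounded in Theorem~\ref{th:count} is a variant of the eluder dimension \cite{RVR}, and its comparison with a log-determinant is known in bandit theory; see \cite{HKLL}. Fractional integration and differentiation of variable order are mutually inverse up to an integral operator. This fact is due to Samko \cite{Samko}, and a related inversion gives a Girsanov theorem for the Riemann--Liouville mBm in \cite{HNP}. We need a version for the harmonizable kernel, with control of the constants as $T\to\infty$. The upper bound in 1) is an easy consequence of a decomposition of the kind used in \cite{EMESO}.

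Section~\ref{sec:aux} contains two general auxiliary bounds. In Section~\ref{sec:mbm} we approximate mBm by finite-dimensional spaces, construct the unfavorable Hurst functions and estimate the corresponding Cameron--Martin norms. The statistical results are stated and proved in Section~\ref{sec:est}.

\section{Prediction bounds and total variation bounds for Gaussian processes}\label{sec:aux}
We write $\|\cdot\|_2$ for the norms of $L^2(\Omega)$ and $L^2(\R)$, and $\TV(P,P')=\sup_F\abs{P(F)-P'(F)}$.

\subsection{Upper bound for the number of unpredictable values}
A family that is well approximated by spaces of small dimension cannot contain a long sequence of poorly predictable terms.

\begin{theorem}\label{th:count}
Let $h,Q,\lambda>0$, and let $y_1,\dots,y_n\in L^2(\Omega)$ satisfy the following conditions:
\begin{itemize}
\item[$(i)$] $\|y_j\|_2\le Q$ for all $j$, and for each $k=1,\dots,n$ there is a subspace of dimension at most $k$ whose distance from every $y_j$ is at most $Qk^{-h}$;
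\item[$(ii)$] $\|y_j-\sum_{i<j}c_iy_i\|_2\ge\lambda$ for every $j$ and all real $c_i$ with $\sum c_i^2\le1$.
\end{itemize}
Then $n\le C(Q/\lambda)^{1/h}$, where $C$ depends only on $h$.
\end{theorem}

\begin{proof}
Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of the Gram matrix $\Sigma$ of the $y_j$. Then $\Sigma+\lambda^2I$ is the Gram matrix of the vectors $(y_j,\lambda \mathbf e_j)\in L^2(\Omega)\oplus\R^n$, where $(\mathbf e_j)$ is the standard basis. By orthogonalization,
\[
\det(\Sigma+\lambda^2I)=\prod_{j=1}^n\min_c\Big(\Big\|y_j-\sum_{i<j}c_iy_i\Big\|_2^2+\lambda^2\sum_{i<j}c_i^2+\lambda^2\Big)\ge(2\lambda^2)^n,
\]
because, by $(ii)$, one of the first two terms is at least $\lambda^2$.

On the other hand, $(i)$ and the Eckart--Young theorem give $\mu_1\le nQ^2$ and $\sum_{j>k}\mu_j\le nQ^2k^{-2h}$. Taking $k=\lfloor j/2\rfloor$ for $j\ge2$, we see that $\mu_j\le CnQ^2j^{-2h-1}$ for all $j$. Therefore
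\[
n\log2\le\sum_{j=1}^n\log\Big(1+\frac{\mu_j}{\lambda^2}\Big)
\le\int_0^\infty\log\Big(1+\frac{CnQ^2}{\lambda^2x^{2h+1}}\Big)dx
=C'\Big(\frac{nQ^2}{\lambda^2}\Big)^{\frac1{2h+1}}.
\]
It remains to solve this inequality for $n$.
\end{proof}

\subsection{Total variation bound for a random shift}
Let $Y$ be a continuous centered Gaussian process on $[0,T]$. The Cameron--Martin norm of $g\in C[0,T]$ is
\[
\|g\|_T=\sup\Big\{\sum c_ig(t_i):\ \Big\|\sum c_iY_{t_i}\Big\|_2\le1\Big\}\in[0,\infty],
\]
where the sums are finite and $t_i\in[0,T]$. The next lemma is a standard quantitative form of the Feldman--H\'ajek criterion.

\begin{lemma}\label{l:tv}
Let $U$ be a continuous process on $[0,T]$ such that $(Y,U)$ is Gaussian, and put $\eta^2=\E\|U\|_T^2$. Then the total variation distance between the laws of $Y$ and $Y+U$ on $C[0,T]$ is at most $5\eta$.
\end{lemma}

\begin{proof}
We may assume that $\eta\le1/5$. Cylinder sets form an algebra generating the Borel $\sigma$-field, so it suffices to consider the restrictions $y$ and $u$ of $Y$ and $U$ to a finite set. Since $\|U\|_T<\infty$ a.\,s., the vector $u$ lies a.\,s.\ in the range of the covariance matrix of $y$. Choose coordinates in this range in which $y$ is standard Gaussian. Then $\abs u\le\|U\|_T$.

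The vector $y+u$ has mean $\E u$ and covariance $I+\Sigma$, where
\[
\Sigma=\operatorname{Cov}(u,y)+\operatorname{Cov}(y,u)+\operatorname{Cov}(u,u).
\]
By Bessel's inequality, the Hilbert--Schmidt norm of $\Sigma$ is at most $2\eta+\eta^2<1/2$. Since $x-\log(1+x)\le x^2$ for $\abs x\le1/2$, the Kullback--Leibler divergence of $y+u$ from $y$ is
\[
\tfrac12\big(\abs{\E u}^2+\operatorname{tr}\Sigma-\log\det(I+\Sigma)\big)\le\tfrac12\big(\eta^2+(2\eta+\eta^2)^2\big)\le3\eta^2.
\]
Pinsker's inequality finishes the proof.
\end{proof}

\section{Multifractional Brownian motion on long intervals}\label{sec:mbm}
\subsection{Definition and covariance bounds}
Fix $0<h_1<h_2<1$. Let $\cH$ be the class of functions $H$ on $\R_+$ that satisfy the two conditions of \cite{DKMR}:
\begin{enumerate}[(H1)]
\item $h_1\le H_t\le h_2$ for all $t\ge0$;
\item $H$ is H\"older continuous on $\R_+$, of some positive order.
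\end{enumerate}
The harmonizable mBm \cite{BJR} is the continuous version of $Y_t=B(t,H_t)$, where
\[
B(t,h)=\int_\R\frac{e^{itu}-1}{\abs u^{h+1/2}}\,\widetilde W(du).
\]
Here $\widetilde W$ is the Fourier transform of white noise: if $f\in L^2(\R)$ and $f(-u)=\overline{f(u)}$, then $\int f\,d\widetilde W$ is a real centered Gaussian variable with variance $\|f\|_2^2$. The letters $c,C$ denote positive constants that do not depend on $H$.

With $\alpha=H_s+H_t$ we have (see \cite{ACLV})
\[
\E Y_sY_t=\big(s^\alpha+t^\alpha-\abs{t-s}^\alpha\big)\int_\R\frac{1-\cos u}{\abs u^{\alpha+1}}\,du.
\]
Consequently,
\begin{equation}\label{eq:cov}
\E Y_sY_t\ge c\min\set{s,t}^{H_s+H_t},\qquad\|Y_t\|_2\le C(1+t)^{h_2}.
\end{equation}
We also use the following weakened form of \cite[Lemma 3.1]{DKMR}:
\begin{equation}\label{eq:incr}
\|Y_t-Y_s\|_2\le C(t-s)^{H_t}+C(1+s)\abs{H_t-H_s},\qquad t\ge s\ge0.
\end{equation}
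Finally, for $f\in L^2(\R)$ with $f(-u)=\overline{f(u)}$ put
\[
Af(t)=\int_\R\frac{e^{itu}-1}{\abs u^{H_t+1/2}}f(u)\,du.
\]
The Cauchy--Schwarz inequality shows that, for every $T$,
\begin{equation}\label{eq:A}
\|Af\|_T\le\|f\|_2.
\end{equation}

\subsection{Finite-dimensional approximation of mBm}
The next bound is uniform in the Hurst parameter, so it applies to all $H\in\cH$ at once.

\begin{lemma}\label{l:width}
For all $1\le k\le N$ there is a subspace of $L^2(\Omega)$ of dimension at most $k$ whose distance from every $B(t,h)$, $t\in[0,N]$, $h\in[h_1,h_2]$, is at most $C(N/k)^{h_2}$.
\end{lemma}

\begin{proof}
The map $h\mapsto(e^{iu}-1)\abs u^{-h-1/2}\in L^2(\R)$ is analytic in the strip $0<\operatorname{Re}h<1$. Its Taylor series at $1/2$ thus converges geometrically on $[h_1,h_2]$. So there is $q\in(0,1)$ such that, for each $n$, all $B(1,h)$, $h\in[h_1,h_2]$, lie within $Cq^n$ of one space of dimension at most $n$.

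For an interval $I=[s,s+l]$, the families $\set{B(s+l,h)-B(s,h)}_h$ and $\set{l^hB(1,h)}_h$ have the same covariance. Hence, if $l\ge1$, all these increments lie within $Cl^{h_2}q^n$ of a space $E_{I,n}$ of dimension at most $n$.

Choose an integer $p$ with $q^p\le1/4$ and put $L=4pN/k\ge1$. Let $E$ be the sum of the spaces $E_{I,p(j+1)}$ over all $j\ge0$ and all intervals $I=[i2^jL,(i+1)2^jL]\subset[0,N]$ with integer $i$. Then
\[
\dim E\le\sum_{j\ge0}\frac{p(j+1)N}{2^jL}=k.
\]
An interval $[0,t]\subset[0,N]$ splits into such intervals, at most one for each $j$, and a remainder shorter than $L$. Therefore the distance from $B(t,h)$ to $E$ is at most
\[
CL^{h_2}+C\sum_{j\ge0}(2^jL)^{h_2}4^{-j-1}\le C'L^{h_2}.\qedhere
\]
\end{proof}

\subsection{Hurst functions for which mBm imitates an exponential}\label{ss:constr}
Fix $\Theta=[\theta_-,\theta_+]$ with $0<\theta_-<\theta_+$, a number $\gamma\in(0,1/2]$, and
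\[
0<\eps\le\tfrac1{10}\min\set{h_2-h_1,\,1-h_2,\,\gamma},\qquad h_0=h_2-\eps,\qquad b=4/\theta_-.
\]
Until the end of Lemma~\ref{l:small}, the constants $c,C$ depend only on $h_1,h_2,\Theta,\gamma$. The number $\tau_*$ is sufficiently large in terms of these parameters and $\eps$.

A \emph{schedule} is a finite or infinite sequence of triples $(\tau_j,L_j,\vartheta_j)$, $j\ge1$, with the following properties, where $\ell_j=\log\tau_j$:
\begin{enumerate}[(S1)]
\item $\tau_j\ge\tau_*$, $\ \tau_j^\gamma\le L_j\le\tau_j$ and $\vartheta_j\in\Theta$;
\item for each $j\ge2$, either (a) $\tau_j-\tau_{j-1}\ge8L_j\ell_j^3$, or (b) $L_j=\tau_j$ and $\tau_{j-1}\le\ell_j$.
\end{enumerate}
Put $d_j=\tau_j^\gamma$ and $I_j=[\tau_j-b\ell_j,\tau_j+b\ell_j]$. Since $\tau_*$ is large,
\begin{equation}\label{eq:gaps}
\tau_j-\tau_{j-1}\ge d_j,\qquad 4(b+1)\ell_j\le d_j\le L_j.
\end{equation}
The Hurst function will equal $h_0$ except for one bump on each $I_j$.

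We first choose the component of the noise that will imitate the signal. For $\operatorname{Re}p\ge0$, $p\ne0$, let $V(p)=\exp(-p^{1/2}-p^{-1/2})$. This choice is modeled on Stieltjes' example of a function on a half-line with vanishing moments. Put
\[
f_j(u)=L_j^{1/2}\abs{L_ju}^{h_0+1/2}V(iL_ju)\,e^{-iu(\tau_j+L_j)}.
\]
Then $f_j(-u)=\overline{f_j(u)}$ and $\|f_j\|_2\le C$. In the right half-plane, $V$ decays faster than any power at $0$ and at $\infty$. Rotating the contour to $v=-ip$, $p>0$, we get for $y\ge0$ and real $z$
\begin{align*}
\int_\R e^{-ivy}\abs v^{-z}V(iv)\,dv&=2\operatorname{Re}\int_0^\infty e^{-ivy}v^{-z}V(iv)\,dv\\
&=2\sin\frac{\pi z}2\int_0^\infty e^{-py}p^{-z}V(p)\,dp.
\end{align*}
Thus, for any Hurst function $H_t=h_0+z_t$, the substitution $v=L_ju$ gives
\begin{equation}\label{eq:Af}
Af_j(t)=2L_j^{h_0}G_j(t,z_t),\qquad0\le t\le\tau_j+L_j,
\end{equation}
where $G_j(t,z)=L_j^z\sin(\pi z/2)J_j(t,z)$ and
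\[
J_j(t,z)=\int_0^\infty e^{-py}\big(1-e^{-pt/L_j}\big)p^{-z}V(p)\,dp,\qquad y=\frac{\tau_j+L_j-t}{L_j}.
\]
In particular, $Af_j$ vanishes at all points of this interval where $H_t=h_0$.

We have $py+p^{-1/2}\ge y^{1/3}$, as one sees by comparing $p$ with $y^{-2/3}$. Also $1-e^{-pt/L_j}\le pt/L_j$, and each differentiation in $t$ produces a factor $p/L_j$. Hence, for $0\le z\le1/2$,
\begin{equation}\label{eq:J}
\abs{\partial_t^i\partial_z^kJ_j(t,z)}\le C\min\set{\exp(-y^{1/3}),\,(1+t)/L_j},\qquad i+k\le2.
\end{equation}
For $t\in I_j$ we have $y\le3/2$ and $t/L_j\ge1/2$, so $J_j(t,z)\ge c$. It follows that $G_j^*=\min_{t\in I_j}G_j(t,\eps)$ satisfies
\begin{equation}\label{eq:Gstar}
c\eps L_j^\eps\le G_j^*\le CL_j^\eps.
\end{equation}

Now we prescribe the shape of $Af_j$ on $I_j$. Fix a $C^\infty$ function $\phi\ge0$ with $\phi(s)=\abs{s-1}$ for $\abs{s-1}\ge1$. Fix also a $C^\infty$ function $\chi\colon\R\to[0,1]$ that is supported in $(-b,b)$ and equals $1$ on $[-b/2,b/2]$. Put
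\[
\psi_j(t)=e^{-\vartheta_j\phi(t-\tau_j)}\chi\big((t-\tau_j)/\ell_j\big).
\]
Then $0\le\psi_j\le1$ and, by the choice of $b$, $|\psi_j'|+|\psi_j''|\le C(\psi_j+\tau_j^{-2})$.

\begin{lemma}\label{l:bump}
For every schedule there is a $C^\infty$ function $z\colon\R_+\to[0,\eps]$ that vanishes outside $\bigcup_jI_j$ and satisfies
\begin{equation}\label{eq:bump}
G_j(t,z_t)=G_j^*\psi_j(t),\qquad\abs{z_t'}+\abs{z_t''}\le C/\ell_j,\qquad t\in I_j.
\end{equation}
\end{lemma}

\begin{proof}
We omit the index $j$. On $I\times[0,\eps]$, the bounds \eqref{eq:J} and $J\ge c$ give, for large $L$,
\begin{gather*}
\partial_zG\ge cL^z(1+z\log L),\qquad\abs G+\abs{\partial_tG}+\abs{\partial_t^2G}\le CzL^z,\\
\abs{\partial_t\partial_zG}\le C\,\partial_zG,\qquad\abs{\partial_z^2G}\le C\log L\;\partial_zG.
\end{gather*}
Thus $G(t,\cdot)$ increases on $[0,\eps]$ from $0$ to a value not less than $G^*$, and the equation in \eqref{eq:bump} has a unique solution $z_t$. It is smooth by the implicit function theorem, and it vanishes near the ends of $I$. Along this solution,
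\[
G^*\big(\abs{\psi'}+\abs{\psi''}\big)+\abs{\partial_tG}+\abs{\partial_t^2G}\le C\big(zL^z+\tau^{-1}\big)\le\frac{C\,\partial_zG}{\log L}.
\]
Differentiating the equation, we obtain
\begin{align*}
z'\,\partial_zG&=G^*\psi'-\partial_tG,\\
z''\,\partial_zG&=G^*\psi''-\partial_t^2G-2z'\,\partial_t\partial_zG-(z')^2\,\partial_z^2G.
\end{align*}
These identities give $\abs{z'}\le C/\log L$ and then $\abs{z''}\le C/\log L$. Finally, $\log L\ge\gamma\ell$.
\end{proof}

We call $H_t=h_0+z_t$ the \emph{Hurst function of the schedule}. It belongs to $\cH\cap C^\infty$, and $\abs{H'}+\abs{H''}\le1$ because $\tau_*$ is large.

\subsection{Upper bounds for the Cameron--Martin norm}
Let $H$ be the Hurst function of a schedule. We extend $H$ and $z$ to even functions on $\R$. In this subsection $r=t-s$ and $\alpha=H_t-H_s$, so that $\abs\alpha\le\min\set{\eps,\abs r}$. The inversion of $A$ will be reduced to that of $I+K$, where $K$ is the integral operator with the kernel
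\[
K(t,s)=\frac1\pi\,\Gamma(1-\alpha)\sin\frac{\pi\alpha}2\,\abs r^{\alpha-1}.
\]
Note that $\abs{K(t,s)}\le\abs\alpha\abs r^{\alpha-1}$. Put $\omega(t)=\ell_j^{z_t}$ if $\abs t\in I_j$, and $\omega(t)=1$ elsewhere.

\begin{lemma}\label{l:small}
If $\eps$ is sufficiently small and $\tau_*$ is then taken sufficiently large, we have $\|\omega^{-1}Kw\|_2\le\frac12\|\omega^{-1}w\|_2$ for every schedule and every $w$.
\end{lemma}

\begin{proof}
We must bound the operator in $L^2(\R)$ with the kernel $\abs{K(t,s)}\omega(s)/\omega(t)$. Index the reflected bumps by negative integers: $\tau_{-j}=-\tau_j$, $I_{-j}=-I_j$, $\ell_{-j}=\ell_j$, $d_{-j}=d_j$. By \eqref{eq:gaps}, the intervals $\Delta_j=(\tau_j-d_j/2,\tau_j+d_j/2)\supset I_j$ are disjoint. The kernel vanishes unless $t$ or $s$ lies in $\bigcup_jI_j$. Write it as $K_1+K_2$, where $K_1$ is its restriction to $\bigcup_j\Delta_j\times\Delta_j$.

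On $\Delta_j\times\Delta_j$ put $\rho=\abs r/\ell_j$. Here $\omega(s)/\omega(t)=\ell_j^{-\alpha}$, and $\abs\alpha\le C\min\set{\eps,\rho}$ by \eqref{eq:bump}. Hence
\[
K_1(t,s)\le C\ell_j^{-1}\min\set{\eps,\rho}\big(\rho^{-3/4}+\rho^{-5/4}\big).
\]
One of the two variables ranges over $I_j$, which has length $2b\ell_j$. So the squared Hilbert--Schmidt norm of this block is at most
\[
C\int_0^\infty\min\set{\eps,\rho}^2\big(\rho^{-3/2}+\rho^{-5/2}\big)d\rho\le C'\eps^{1/2}.
\]
As $K_1$ is block diagonal, $\|K_1\|\le1/4$ for small $\eps$.

If $t\in I_j$ and $s\notin\Delta_j$, then $\abs r\ge d_j/4\ge\ell_j\ge1$, and the same holds with $t$ and $s$ interchanged. Therefore $\omega(s)/\omega(t)\le\abs r^\eps$ wherever $K_2\ne0$. It follows that $K_2(t,s)\le k(t,s)+k(s,t)$, where
\[
k(t,s)=\abs r^{2\eps-1}\sum_j\mathbf 1\set{t\in I_j,\ s\notin\Delta_j}.
\]
The Cauchy--Schwarz inequality, applied with $\abs r^{2\eps-1}=\abs r^{-(1+\eps)/2}\abs r^{(5\eps-1)/2}$, bounds the operator norm of $k$:
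\[
\|k\|^2\le\frac2\eps\sup_s\sum_{j:\,s\notin\Delta_j}\int_{I_j}\abs{t-s}^{5\eps-1}dt.
\]
For $s\notin\Delta_j$, $t\in I_j$ and $t'\in\Delta_j$ we have $\abs{t'-s}\le5\abs{t-s}$. So the integral over $I_j$ is at most $C\ell_j/d_j$ times the same integral over $\Delta_j$. Since $\gamma\ge10\eps$, we have $\ell_j/d_j\le\tau_*^{-\eps}\abs{t}^{-8\eps}$ for $t\in\Delta_j$. Thus
\[
\|k\|^2\le\frac C\eps\,\tau_*^{-\eps}\sup_s\int_{\abs t\ge1}\abs t^{-8\eps}\abs{t-s}^{5\eps-1}dt.
\]
The supremum is finite, because for $\abs{t-s}\ge1$ the integrand is at most $\abs t^{-1-3\eps}+\abs{t-s}^{-1-3\eps}$. Hence $\|K_2\|\le1/4$ for large $\tau_*$.
\end{proof}

From now on $\eps$ and $\tau_*$ are as in Lemma~\ref{l:small}. Constants may depend on them, but never on the schedule. Put $\beta=h_2/2$, so that
\begin{equation}\label{eq:beta}
\beta<\min\set{h_0,1/2},\qquad\sigma:=h_0+1/2+2\eps<1+\beta.
\end{equation}
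For a $C^1$ function $g$ on an interval $I$ define
\[
[g]_I=\Big(\sum_{n\in\mathbb Z}\|g\|^2_{C^{1,\beta}(I\cap[n,n+1])}\Big)^{1/2},
\]
where the $C^{1,\beta}$ norm is the sum of $\sup\abs g$, $\sup\abs{g'}$ and the $\beta$-H\"older seminorm of $g'$. For $I=\R$ we have $\|g\|_2+\|g'\|_2\le C[g]_\R$ and $\|g'(\cdot+y)-g'\|_2\le C\abs y^\beta[g]_\R$. By the description of Sobolev norms through differences, the Fourier transform of $g$ therefore satisfies
\begin{equation}\label{eq:sob}
\|(1+\abs u)^\sigma\widehat g(u)\|_2\le C[g]_\R.
\end{equation}

\begin{theorem}\label{th:cm}
Let $H$ be the Hurst function of a schedule, and let $T\ge1$. If $g\in C^1[0,T]$ and $g(0)=0$, then $\|g\|_T\le CT^{3\eps}[g]_{[0,T]}$.
\end{theorem}

\begin{proof}
We may assume that $[g]_{[0,T]}=1$. Extend $g$ to $[T,\infty)$ by its tangent line, and then to an odd function on $\R$. Let $\varkappa\colon\R\to[0,1]$ be smooth and even, equal to $1$ on $[-T,T]$, supported in $[-T-1,T+1]$, and such that $\abs{\varkappa'}+\abs{\varkappa''}\le C$.

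\emph{Step 1. An integral equation.} By Lemma~\ref{l:small}, the Neumann series gives a real solution of
\begin{equation}\label{eq:w}
w=\varkappa\,(g-Kw)
\end{equation}
with $\|\omega^{-1}w\|_2\le2\|\varkappa g\|_2\le C$. It is supported in $[-T-1,T+1]$, where $\omega\le CT^\eps$. Hence $\|w\|_2\le CT^\eps$. It is odd, since $K(-t,-s)=K(t,s)$.

\emph{Step 2. Regularity of $w$.} Put $a=\alpha/r=\int_0^1H'_{s+yr}\,dy$. Then $\abs a,\abs{\partial_ta}\le1$, and $\abs{\partial_t^2a}\le3/\abs r$ because $r\,\partial_t^2a+2\partial_ta=H_t''$. We can write
\[
K(t,s)=\operatorname{sign}(r)\,a\,q(\alpha)\,e^{\alpha\log\abs r},\qquad q(\alpha)=\frac{\Gamma(1-\alpha)\sin(\pi\alpha/2)}{\pi\alpha},
\]
where $q$ is smooth and $q(0)=1/2$. For $0<\abs r\le1$ this formula gives
\[
\abs K\le C,\qquad\abs{\partial_tK}\le C\big(1+\abs{\log\abs r}\big),\qquad\abs{\partial_t^2K}\le C/\abs r.
\]
For $\abs r\ge1$, the definition of $K$ bounds all three quantities by $C\abs r^{2\eps-1}$. Moreover, $K(\cdot,s)$ has the jump $H_s'$ at the point $s$. By Fubini's theorem, $Kw$ is locally absolutely continuous and
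\begin{equation}\label{eq:der}
(Kw)'=H'w+K'w,
\end{equation}
where $K'$ is the operator with the kernel $\partial_tK$.

Let $t,t'\in[n,n+1]$, $\delta=\abs{t-t'}>0$ and $k\in\mathbb Z$. Each of the functions
\[
K(t,\cdot),\qquad\partial_tK(t,\cdot),\qquad\delta^{-\beta}\big(\partial_tK(t,\cdot)-\partial_tK(t',\cdot)\big)
\]
has norm at most $C(1+\abs{n-k})^{2\eps-1}$ in $L^2[k,k+1]$. For the third function, use the bound on $\partial_tK$ when $\abs{s-t}\le2\delta$, the bound on $\partial_t^2K$ otherwise, and $\beta<1/2$. Consequently,
\[
\sup_{[n,n+1]}\abs{Kw}+\|K'w\|_{C^\beta[n,n+1]}\le Cp_n,\qquad p_n=\sum_k\frac{\|w\|_{L^2[k,k+1]}}{(1+\abs{n-k})^{1-2\eps}}.
\]
Using \eqref{eq:w} and \eqref{eq:der}, we bound in turn the uniform norm, the $C^1$ norm and the $C^{1,\beta}$ norm of $w$ on $[n,n+1]$ by $C\|g\|_{C^{1,\beta}[n,n+1]}+Cp_n$. Only the indices $\abs n,\abs k\le T+2$ matter. Young's inequality for sequences therefore gives
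\[
[w]_\R\le C+CT^{2\eps}\|w\|_2\le C'T^{3\eps}.
\]

\emph{Step 3. A square integrable preimage.} Put
\[
f(u)=\frac1{2\pi}\int_\R e^{-isu}\abs u^{H_s+1/2}w(s)\,ds
=\frac{\abs u^{h_0+1/2}}{2\pi}\sum_{n\ge0}\frac{\log^n\abs u}{n!}\,\widehat{z^nw}(u).
\]
Then $f(-u)=\overline{f(u)}=-f(u)$. We have
\[
\frac{\abs{\log\abs u}^n}{n!}\le(2\eps)^{-n}\max\set{\abs u,\abs u^{-1}}^{2\eps},\qquad[z^nw]_\R\le C(n+1)^2\eps^n[w]_\R.
\]
By \eqref{eq:sob}, it follows that $\|f\|_2\le C\sum_n(n+1)^22^{-n}[w]_\R\le C'T^{3\eps}$.

\emph{Step 4. The identity $Af=g$.} The function $\abs u^{-H_t-1/2}f(u)$ is $O(\abs u^{-\eps})$ near zero, and it is integrable at infinity by the Cauchy--Schwarz inequality. It is odd, so the term $-1$ in the definition of $A$ contributes nothing. Inserting the factor $e^{-\eta\abs u}$ and integrating first in $u$, we find
\[
Af(t)=\lim_{\eta\downarrow0}\int_\R\frac{\Gamma(1-\alpha)}\pi\operatorname{Re}\big[(\eta-ir)^{\alpha-1}\big]\,w(s)\,ds.
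\]
Subtract from this kernel the Poisson kernel $\pi^{-1}\operatorname{Re}[(\eta-ir)^{-1}]$, which contributes $w(t)$ in the limit. The difference is
\[
\frac1\pi\operatorname{Re}\frac{\Gamma(1-\alpha)(\eta-ir)^\alpha-1}{\eta-ir}.
\]
It converges to $K(t,s)$ for $r\ne0$. Since $\abs\alpha\le\min\set{\eps,\abs r}$, it is bounded by $C(1+\abs{\log\abs r})$ uniformly in $\eta\le1$. By dominated convergence, $Af=w+Kw$, and this equals $g$ on $[0,T]$ by \eqref{eq:w}. Now apply \eqref{eq:A}.
\end{proof}

We come to the main result of this section: an exponential of unit size at the time $\tau_j$ has a very small Cameron--Martin norm.

\begin{theorem}\label{th:exp}
Let $H$ be the Hurst function of a schedule. For $\theta\in\Theta$ and an index $j$, put $e_\theta(t)=e^{-\theta\tau_j}(e^{\theta t}-1)$. Then
\[
\|e_\theta\|_{\tau_j}\le C\big(L_j^{-h_2}+\tau_j^{3\eps}\abs{\theta-\vartheta_j}\big).
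\]
\end{theorem}

\begin{proof}
Let $f=e^{\vartheta_j}f_j/(2L_j^{h_0}G_j^*)$. By \eqref{eq:Gstar}, $\|f\|_2\le CL_j^{-h_2}$. The function $g=e_{\vartheta_j}-Af$ vanishes at $0$. By \eqref{eq:Af} and \eqref{eq:bump}, on $[0,\tau_j]$ it equals
\[
e^{\vartheta_j(t-\tau_j)}\Big(1-\chi\Big(\frac{t-\tau_j}{\ell_j}\Big)\Big)-e^{-\vartheta_j\tau_j}-\frac{e^{\vartheta_j}}{G_j^*}\sum_{i<j}\mathbf 1_{I_i}(t)\,G_j(t,z_t).
\]
All three terms are smooth. The norm $[\,\cdot\,]_{[0,\tau_j]}$ of the first two is at most $C\tau_j^{-2}$. By \eqref{eq:Gstar}, the third term and its first two derivatives are bounded by $C\ell_j^2$ times the right-hand side of \eqref{eq:J}.

In case (a) of (S2), the support of the third term lies in $[0,\tau_{j-1}+L_j]$. There $y\ge8\ell_j^3$, so its norm is at most $C\ell_j^2\tau_j^{-2}\tau_j^{1/2}$. In case (b), the support lies in $[0,2\ell_j]$ and $L_j=\tau_j$, so the norm is at most $C\ell_j^4/\tau_j$. Thus $[g]_{[0,\tau_j]}\le C\ell_j^4/\tau_j$ in both cases.

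The norms $[\partial_\theta e_\theta]_{[0,\tau_j]}$ are bounded uniformly in $j$ and $\theta\in\Theta$. Hence $[e_\theta-e_{\vartheta_j}]_{[0,\tau_j]}\le C\abs{\theta-\vartheta_j}$. By \eqref{eq:A} and Theorem~\ref{th:cm},
\[
\|e_\theta\|_{\tau_j}\le CL_j^{-h_2}+C\tau_j^{3\eps}\big(\ell_j^4/\tau_j+\abs{\theta-\vartheta_j}\big).
\]
Finally, $\tau_j^{3\eps-1}\ell_j^4\le C\tau_j^{-h_2}\le CL_j^{-h_2}$, because $3\eps<1-h_2$.
\end{proof}

\section{Optimal rates of drift estimation in the non-ergodic model}\label{sec:est}
\subsection{The model and the least squares estimator}
Let $H\in\cH$, let $x_0\in\R$ be known, and let $X$ solve
\begin{equation}\label{eq:model}
X_t=x_0+\theta U_t+Y_t,\qquad U_t=\int_0^tX_s\,ds,
\end{equation}
with an unknown $\theta\in\Theta=[\theta_-,\theta_+]$, $0<\theta_-<\theta_+$. Denote by $\P_\theta^T$ the law of $X$ on $C[0,T]$. Constants may now depend on $x_0$ and $\Theta$. We measure the difficulty of estimation at the horizon $T$ by
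\[
\cR_H(T)=\inf\Big\{x>0:\ \sup_{\theta\in\Theta}\P_\theta^T\big\{e^{\theta T}|\widetilde\theta-\theta|>x\big\}\le\tfrac14\ \text{ for some estimator }\widetilde\theta\Big\}.
\]
The estimator is allowed to depend on $H$. Thus the optimal error is $\cR_H(T)e^{-\theta T}$.

Put $S_t=\int_t^\infty e^{-\theta(s-t)}Y_s\,ds$, $\xi=x_0+\theta S_0$ and $Z=Y-\theta S=-S'$. Solving \eqref{eq:model}, we get
\begin{equation}\label{eq:dec}
X_t=\xi e^{\theta t}+Z_t,\qquad U_t=\frac\xi\theta\big(e^{\theta t}-1\big)-(S_t-S_0).
\end{equation}
By \eqref{eq:cov}, uniformly in $H\in\cH$ and $\theta\in\Theta$,
\begin{equation}\label{eq:xi}
\|S_t\|_2+\|Z_t\|_2\le C(1+t)^{h_2},\qquad\|\xi\|_2\le C,\qquad\operatorname{Var}\xi\ge c.
\end{equation}
Following \cite{EMESO}, we write the least squares estimator as
\[
\widehat\theta_T=\frac{X_T^2-x_0^2}{2\int_0^TX_t^2\,dt}.
\]
Under the assumptions of \cite{DKMR} it coincides with $\int_0^TX_t\,dX_t\big/\int_0^TX_t^2\,dt$. It does not use $H$.

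\begin{lemma}\label{l:lse}
We have
\[
\lim_{x\to\infty}\limsup_{T\to\infty}\sup_{H\in\cH,\,\theta\in\Theta}\P_\theta^T\big\{e^{\theta T}|\widehat\theta_T-\theta|>xT^{h_2}\big\}=0.
\]
\end{lemma}

\begin{proof}
Let $\zeta_T=Y_T-\theta\int_0^Te^{-\theta(T-t)}Y_t\,dt$. Integrating $(e^{\theta t}S_t)'=e^{\theta t}(Y_t-2Z_t)$, we get
\[
e^{\theta T}Z_T-2\theta\int_0^Te^{\theta t}Z_t\,dt=e^{\theta T}\zeta_T-\theta S_0.
\]
Hence, by \eqref{eq:dec},
\[
X_T^2-2\theta\int_0^TX_t^2\,dt=2\xi\big(e^{\theta T}\zeta_T-\theta S_0\big)+\xi^2+Z_T^2-2\theta\int_0^TZ_t^2\,dt.
\]
Expanding also the denominator of $\widehat\theta_T$ and using \eqref{eq:xi}, we obtain for $T\ge1$
\begin{equation}\label{eq:lse}
e^{\theta T}(\widehat\theta_T-\theta)=\theta\,\frac{2\xi\zeta_T+\rho_1}{\xi^2+\rho_2},\qquad\E\abs{\rho_1}+\E\abs{\rho_2}\le CT^3e^{-\theta_-T}.
\end{equation}
Here $\|\zeta_T\|_2\le CT^{h_2}$. By \eqref{eq:xi}, the Gaussian variable $\xi$ has a uniformly bounded density and second moment. The claim follows.
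\end{proof}

\subsection{Upper bound for the number of exceptional horizons}
We now remove the predictable part of the noise. Let $m=\lceil1/\theta_-\rceil$, and put
\[
\Lambda_H(T)=\min\Big\|Y_T-\sum_{1\le k\le T/m}c_kY_{t_k}\Big\|_2,
\]
where the minimum is over the compact set given by $0\le t_k\le T-km$ and $\sum c_k^2\le1$. Fix a minimizer, which depends on $H$ but not on $\theta$. Write $\nabla g=g(T)-\sum c_kg(t_k)$ and define
\[
\theta_T^*=\frac{\nabla(X-x_0)}{\nabla U}=\theta+\frac{\nabla Y}{\nabla U}.
\]
Let $M_H(N,\lambda)$ be the number of integers $n\in[1,N]$ such that $\cR_H(T)>\lambda$ for some $T\in[n,n+1]$.

\begin{theorem}\label{th:rare}
There are constants $C$ and $T_0$ such that the following holds for every $H\in\cH$.
\begin{enumerate}[1)]
\item For $T\ge T_0$, $\theta\in\Theta$ and $x\ge1$,
\[
\P_\theta^T\set{e^{\theta T}\abs{\theta_T^*-\theta}>x\Lambda_H(T)}\le Cx^{-1/2}.
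\]
\item For $N\ge1$ and $\lambda>0$, at most $CN\lambda^{-1/h_2}$ of the intervals $[n,n+1]$, $1\le n\le N$, contain a point $T$ with $\Lambda_H(T)>\lambda$.
\item For $N\ge1$ and $\lambda>0$, we have $M_H(N,\lambda)\le CN\lambda^{-1/h_2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Since $\theta m\ge1$, the Cauchy--Schwarz inequality gives
\[
e^{-\theta T}\nabla(e^{\theta\,\cdot})\ge1-(e^2-1)^{-1/2}>1/2.
\]
Also $\sum\abs{c_k}\le\sqrt T$. By \eqref{eq:dec} and \eqref{eq:xi}, the Gaussian variable $e^{-\theta T}\nabla U$ has standard deviation at least $c-CT^{3/2}e^{-\theta_-T}$. So its density is uniformly bounded for $T\ge T_0$. As $\|\nabla Y\|_2=\Lambda_H(T)$, the probability in question is at most
\[
\P\set{\abs{\nabla Y}>x^{1/2}\Lambda_H(T)}+\P\set{e^{-\theta T}\abs{\nabla U}<x^{-1/2}}\le x^{-1}+Cx^{-1/2}.
\]

2) Suppose that $M$ intervals contain such a point. Keeping every $(m+1)$-th of them, we find points $T_1<\dots<T_n\le N+1$ with gaps at least $m$, such that $\Lambda_H(T_j)>\lambda$ and $M/(m+1)\le n\le N$. Since $T_{j-k}\le T_j-km$, the variables $y_j=Y_{T_j}$ satisfy condition $(ii)$ of Theorem~\ref{th:count}. By \eqref{eq:cov} and Lemma~\ref{l:width}, condition $(i)$ holds with $h=h_2$ and $Q=CN^{h_2}$. Therefore $n\le CN\lambda^{-1/h_2}$.

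3) Use $\theta_T^*$ for $T\ge T_0$ and a constant estimator for $T<T_0$. By 1), we have $\cR_H(T)\le C_0\max\set{1,\Lambda_H(T)}$ for all $T\ge1$ and some constant $C_0$. For $\lambda>C_0$ the claim follows from 2). For $\lambda\le C_0$ it follows from $M_H(N,\lambda)\le N$.
\end{proof}

In particular, let $\lambda(T)\to\infty$ arbitrarily slowly. Then, for every $H\in\cH$, we have $\cR_H(T)\le\lambda(T)$ outside a set of horizons of density zero.

\begin{rem}
The least squares estimator can lose the factor $T^{h_2}$ on a set of positive density. Let $H$ be smooth and $4$-periodic, equal to $h_2$ on $[0,1]$ and to $h_1$ on $[2,3]$. For large $T\in[4n+2,4n+3]$ we have $\|Y_T\|_2\le CT^{h_1}$. By \eqref{eq:cov}, all covariances are non-negative, and the interval $[4n,4n+1]$ alone gives the integral in $\zeta_T$ a norm of at least $cT^{h_2}$. By \eqref{eq:lse}, at these horizons the error of $\widehat\theta_T$ has the exact order $T^{h_2}e^{-\theta T}$ in probability. In contrast, $\Lambda_H(T)\le\|Y_T-Y_{T-4m}\|_2\le C$ for all $T\ge4m$.
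\end{rem}

\subsection{Lower bounds for arbitrary estimators}
All lower bounds come from the next lemma, whose constants do not depend on the schedule.

\begin{lemma}\label{l:lower}
Let $H$ be the Hurst function of a schedule. Then for all $j$, $\theta\in\Theta$ and $\delta\in\R$,
\begin{equation}\label{eq:tv}
\TV\big(\P_\theta^{\tau_j},\P_{\theta+\delta}^{\tau_j}\big)\le C\abs\delta e^{\theta\tau_j}\big(L_j^{-h_2}+\tau_j^{3\eps}\abs{\theta-\vartheta_j}\big).
\end{equation}
If $\vartheta_j=\theta_-$, then $\cR_H(T)\ge c_0L_j^{h_2}$ for all $T\in[\tau_j-1,\tau_j]$, with a constant $c_0>0$.
\end{lemma}

\begin{proof}
Write $\tau=\tau_j$. By \eqref{eq:incr}, $\|Y_t-Y_s\|_2\le C\tau\abs{t-s}^{h_0}$ for $s,t\le\tau+1$ with $\abs{t-s}\le1$. Since $Y$ is Gaussian and $\beta<h_0$, the Kolmogorov theorem gives $\E\|Y\|_{C^\beta[n,n+1]}^2\le C\tau^2$ for $0\le n\le\tau$. Moreover,
\[
S'=\theta S-Y,\qquad\sup_{[n,n+1]}\abs S\le C\int_n^\infty e^{-\theta(s-n)}\abs{Y_s}\,ds.
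\]
It follows that $\E[S-S_0]_{[0,\tau]}^2\le C\tau^3$, and Theorem~\ref{th:cm} yields $\E\|S-S_0\|_\tau^2\le C\tau^4$. By \eqref{eq:dec} and Theorem~\ref{th:exp},
\[
\big(\E\|U\|_\tau^2\big)^{1/2}\le Ce^{\theta\tau}\|e_\theta\|_\tau+C\tau^2\le C'e^{\theta\tau}\big(L_j^{-h_2}+\tau^{3\eps}\abs{\theta-\vartheta_j}\big).
\]
The process $X$ with drift $\theta$ and noise $Y$ also solves \eqref{eq:model} with drift $\theta+\delta$ and noise $Y-\delta U$. Hence $\P_\theta^\tau$ and $\P_{\theta+\delta}^\tau$ are the images of the laws of $Y-\delta U$ and $Y$ under the same continuous map. Lemma~\ref{l:tv} now gives \eqref{eq:tv}.

Let $\vartheta_j=\theta_-$ and $\delta=cL_j^{h_2}e^{-\theta_-\tau}$. If $c$ is small, then $\theta_-+\delta\in\Theta$ and $\TV(\P_{\theta_-}^T,\P_{\theta_-+\delta}^T)\le1/4$ for all $T\le\tau$. Suppose that $\cR_H(T)<\delta e^{\theta_-T}/2$. Then, for some estimator, the event $\{\widetilde\theta<\theta_-+\delta/2\}$ has probability at least $3/4$ under $\theta_-$ and at most $1/4$ under $\theta_-+\delta$. This is a contradiction. Thus $\cR_H(T)\ge\delta e^{\theta_-T}/2\ge c_0L_j^{h_2}$ for $T\in[\tau-1,\tau]$.
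\end{proof}

The first consequence is the exact worst-case rate.

\begin{theorem}\label{th:minimax}
For all sufficiently large $T$,
\[
cT^{h_2}\le\sup_{H\in\cH\cap C^\infty}\cR_H(T)\le\sup_{H\in\cH}\cR_H(T)\le CT^{h_2},
\]
and the least squares estimator attains the upper bound. Moreover, there is a single $H\in\cH\cap C^\infty$, with $H_t'\to0$ as $t\to\infty$, such that
\[
\limsup_{T\to\infty}T^{-h_2}\cR_H(T)>0.
\]
\end{theorem}

\begin{proof}
The upper bound follows from Lemma~\ref{l:lse}. For the lower bound, apply Lemma~\ref{l:lower} with $\gamma=1/2$ to the schedule that consists of the single triple $(T,T,\theta_-)$. For the last statement take $\tau_1=\tau_*$, $\tau_j=e^{\tau_{j-1}}$, $L_j=\tau_j$ and $\vartheta_j=\theta_-$. This schedule satisfies (S2)(b), and $H_t'\to0$ by \eqref{eq:bump}.
\end{proof}

Next we show that the count in Theorem~\ref{th:rare} is nearly attained at every polynomial level.

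\begin{theorem}\label{th:sharp}
For every $a\in(0,h_2)$ there are $H\in\cH\cap C^\infty$ and $c>0$ such that, for all sufficiently large $N$,
\[
c\,\frac{N^{1-a/h_2}}{\log^3N}\le M_H(N,N^a)\le CN^{1-a/h_2}.
\]
\end{theorem}

\begin{proof}
The upper bound is contained in Theorem~\ref{th:rare}. Put $\nu=a/h_2$ and $\gamma=\nu/2$, and choose $D\ge1$ with $c_0D^{h_2}>2^a$. Define
\begin{equation}\label{eq:sched}
L_j=D\tau_j^\nu,\qquad\tau_{j+1}=\tau_j+16L_j\ell_j^3,
\end{equation}
and $\vartheta_j=\theta_-$. Since $\nu<1$, for large $\tau_1$ we have $L_j\le\tau_j$ and $L_{j+1}\ell_{j+1}^3\le2L_j\ell_j^3$ for all $j$. So (S1) and (S2)(a) hold.

For large $N$, the interval $[N/2,N]$ contains at least $cN^{1-\nu}/\log^3N$ points $\tau_j$, and their integer parts are distinct. At each of them Lemma~\ref{l:lower} gives
\[
\cR_H(\tau_j)\ge c_0D^{h_2}(N/2)^a>N^a.\qedhere
\]
\end{proof}

In the last two theorems the bumps are adapted to one value of the drift. A smaller polynomial loss can be forced at all values simultaneously.

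\begin{theorem}\label{th:every}
Let $0<a<h_2/(1+h_2)$. There is $H\in\cH\cap C^\infty$ such that every $\theta\in\Theta$ admits a sequence $T_k\to\infty$ with
\[
\lim_{k\to\infty}\TV\big(\P_\theta^{T_k},\P_{\theta+x\delta_k}^{T_k}\big)=0\quad\text{for all }x\in\R,\qquad\text{where }\delta_k=T_k^ae^{-\theta T_k}.
\]
\end{theorem}

\begin{proof}
Put $\nu=1/(1+h_2)$, so that $\nu h_2=1-\nu>a$. Take $\gamma=\nu/2$, and choose $\eps$ so small that also $3\eps<1-\nu-a$. Define $\tau_j$ and $L_j$ by \eqref{eq:sched} with $D=1$. For each $k$, let the values $\vartheta_j$ with $\tau_j\in[2^k,2^{k+1})$ form a uniform grid in $\Theta$.

Given $\theta\in\Theta$ and a large $k$, one of these indices satisfies $\abs{\theta-\vartheta_j}\le C\tau_j^{\nu-1}\ell_j^3$. Put $T_k=\tau_j$. By \eqref{eq:tv}, the distance in question is at most $C\abs xT_k^{a+3\eps+\nu-1}\log^3T_k$, which tends to zero.
\end{proof}

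\begin{rem}
We do not know the true power of the logarithm in Theorem~\ref{th:sharp}, nor the best exponent in Theorem~\ref{th:every}. The sharpness of Theorem~\ref{th:rare} for a fixed $\lambda$ and $N\to\infty$ is also left open.
\end{rem}

\begin{thebibliography}{99}

\bibitem{ACLV} A. Ayache, S. Cohen, J. L\'evy V\'ehel, \emph{The covariance structure of multifractional Brownian motion, with application to long range dependence}, Proc. IEEE ICASSP 2000, vol.~6, 3810--3813.

\bibitem{BESO} R. Belfadli, K. Es-Sebaiy, Y. Ouknine, \emph{Parameter estimation for fractional Ornstein--Uhlenbeck processes: non-ergodic case}, Frontiers in Science and Engineering \textbf{1} (2011), 1--16.

\bibitem{BJR} A. Benassi, S. Jaffard, D. Roux, \emph{Elliptic Gaussian random processes}, Rev. Mat. Iberoamericana \textbf{13} (1997), 19--90.

\bibitem{DKMR} M. Dozzi, Y. Kozachenko, Y. Mishura, K. Ralchenko, \emph{Asymptotic growth of trajectories of multifractional Brownian motion, with statistical applications to drift parameter estimation}, Stat. Inference Stoch. Process. \textbf{21} (2018), 21--52. Numbering as in arXiv:1602.05848.

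\bibitem{EMESO} M. El Machkouri, K. Es-Sebaiy, Y. Ouknine, \emph{Least squares estimator for non-ergodic Ornstein--Uhlenbeck processes driven by Gaussian processes}, J. Korean Statist. Soc. \textbf{45} (2016), 329--341.

\bibitem{HNP} F. Harang, T. Nilssen, F. Proske, \emph{Girsanov theorem for multifractional Brownian processes}, arXiv:1706.07387.

\bibitem{HKLL} K. Huang, S. M. Kakade, J. D. Lee, Q. Lei, \emph{A short note on the relationship of information gain and eluder dimension}, arXiv:2107.02377.

\bibitem{KLB} M. L. Kleptsyna, A. Le Breton, \emph{Statistical analysis of the fractional Ornstein--Uhlenbeck type process}, Stat. Inference Stoch. Process. \textbf{5} (2002), 229--248.

\bibitem{Lu} Y. Lu, \emph{Parameter estimation of non-ergodic Ornstein--Uhlenbeck processes driven by general Gaussian processes}, arXiv:2207.13355.

\bibitem{MRY} Y. Mishura, K. Ralchenko, M. Yakovliev, \emph{Parameter estimation in models with explosive drift and Gaussian noise}, arXiv:2611.16790.

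\bibitem{RVR} D. Russo, B. Van Roy, \emph{Eluder dimension and the sample complexity of optimistic exploration}, Advances in Neural Information Processing Systems \textbf{26} (2013).

\bibitem{Samko} S. G. Samko, \emph{Fractional integration and differentiation of variable order}, Anal. Math. \textbf{21} (1995), 213--236.

\end{thebibliography}
\end{document}
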